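\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{On the tracking of unstable scalar signals by particle filters\\ with adaptive number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether adapting the number of particles can keep a bootstrap filter on an unstable signal at bounded mean cost. The signal is scalar, starts from a known point, has a drift within bounded distance of $x\mapsto ax$ with $a>1$, and is driven by standard Gaussian noise. It is observed in additive Gaussian noise of variance $\sigma^2$. For filters that update the number of particles every $W$ steps, we find the sharp condition
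\[
(a-1)(a^W+1)^2<a+1,
\]
which reads $a<\sqrt2$ when $W=1$. If it holds and $\sigma$ is small enough, an explicit rule has bounded mean cost and bounded mean squared error. If it fails then, for every $\sigma$, every rule with bounded mean cost loses the signal almost surely. The successful rule reads only the predictive distribution function at the observation. This statistic is the limit, as $K\to\infty$, of the normalized rank of the observation among $K$ fictitious observations, yet no finite $K$ can replace it: for all $a>1$, $\sigma$ and $K$, every rule that reads only the ranks and has bounded mean cost loses the signal almost surely.
\end{abstract}

\section{Introduction}

Particle filters (PFs) follow the hidden state of a dynamical system by means of a weighted random sample. Their simplest version, the bootstrap filter (BF) of \citet{gordon}, moves the particles with the dynamics of the signal and uses the data only to select among them. Selection can correct an error only if some particle has landed in a better place. When the dynamics amplify errors, a single large disturbance can put the state out of reach for good.

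The usual reaction to a struggling filter is to give it more particles. Adaptive filters do this automatically, and they are normally presented as a way of saving computation in problems that a large fixed sample would also solve. Here we ask whether adaptation can achieve, at bounded mean cost, a stability that no fixed sample size provides. If it can, one wants to know how often the sample size must be revised and what the revision must be based on.

\subsection{Particle filtering over long time horizons}

Time-uniform error bounds for PFs are classical for mixing signals \citep{dmg}. On noncompact spaces, \citet{vanhandel} obtained time-average consistency from ergodicity and tightness, while \citet{whiteley} and \citet{dmo} bounded asymptotic variances. \citet{gerber} studied the probability of a large error over a finite horizon.

For unstable dynamics the known results on the BF are negative. \citet{cdm} proved that the particle approximation of a linear-Gaussian Feynman--Kac model with unstable drift can diverge for every fixed number of particles, even when its asymptotic variance is bounded in time; see also \citet{lyap}. Positive results for nonergodic signals have been obtained with modified particle algorithms \citep{or,hc,cdm} or with ensemble Kalman filters \citep{dmh}. We know of no result that decides what can be achieved by changing the sample size alone.

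\subsection{Some background}

Many ways of choosing the number of particles have been proposed, for example by \citet{fox}, \citet{lo} and \citet{lw}. Our setting is the block-adaptive BF of \citet{emd17,emd21}, which revises this number every $W$ time steps. Its decisions rest on the rank $A_{K,t}$ of the observation among $K$ fictitious observations drawn from the particle predictive distribution. \citet{emd21} proved error bounds for mixing signals and introduced a second statistic $B_t$, the predictive distribution function at the observation. They showed that $A_{K,t}/K\to B_t$ as $K\to\infty$, and their simulations suggest that the choice of $K$ matters little.

Two ideas from information theory lie behind our arguments. In sequential decoding, a rare burst of noise forces an exponentially large search, and the mean computation is finite only below a cutoff rate \citep{jb}. In networked control, the instability that can be tolerated is limited by the feedback channel \citep{ne,sm}. We use no theorem from either area.

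\subsection{Contributions}

We consider the scalar model \eqref{model} below, with growth factor $a>1$, Gaussian noises and observation variance $\sigma^2$.

First, we construct a rule based on $B_t$ whose mean number of particles and mean squared error are bounded uniformly in time. It works for small $\sigma$ whenever $(a-1)(a^W+1)^2<a+1$, and for any $\sigma$ and $W$ when $a$ is close enough to one. If the drift is linear, the resulting filter also converges to the optimal filter, uniformly in time, as the minimum number of particles grows.

Second, we prove that the inequality is necessary. When it fails, no rule with block length $W$ and bounded mean cost keeps the signal, for any $\sigma$, even if it inspects all past observations and particles.

Third, we show that rules based on $A_{K,t}$ cannot keep the signal at bounded mean cost for any $a>1$, $\sigma$ or $K$. In the limit of small $\sigma$, they do not even improve on the cost exponent of a schedule fixed in advance.

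\subsection{Organization of the paper}

Section \ref{sBack} describes the model and the algorithms. Section \ref{sPos} contains the error bounds, Section \ref{sW} treats the block length and Section \ref{sK} the number of fictitious observations. Section \ref{sEnd} concludes. The longer proofs are in the appendices.

\section{Background}\label{sBack}

\subsection{State-space model and particle filtering}

Fix $a>1$, $b\ge0$ and $\sigma>0$. Throughout the paper,
\begin{equation}\label{model}
X_0=0,\qquad X_t=f_t(X_{t-1})+U_t,\qquad Y_t=X_t+\sigma V_t,\qquad t\ge1,
\end{equation}
where the $U_t$ and $V_t$ are independent $N(0,1)$ random variables (r.v.'s) and the measurable functions $f_t$ satisfy $|f_t(x)-ax|\le b$. We set $Y_0=V_0=0$ and $N_t=Y_t-aY_{t-1}$, so that
\begin{equation}\label{N}
|N_t|\le b+|U_t|+\sigma|V_t|+a\sigma|V_{t-1}|.
\end{equation}
The law of $X_t$ given $Y_{1:t}$ is $\pi_t$, and $(\varphi,\pi)=\int\varphi\,d\pi$. Table \ref{tBF} gives the BF that uses $M_t$ particles at time $t$. Its random numbers are independent of the signal and the observations.

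\begin{table}[ht]
\centering
\caption{Step $t\ge1$ of the adaptive BF, started from $\pi_0^M=\delta_0$.}\label{tBF}
\fbox{\parbox{0.93\textwidth}{
\begin{enumerate}
\item Resample: draw $x_{t-1}^{(m)}$, $m=1,\dots,M_t$, independently from $\pi_{t-1}^M$.
\item Propagate: $\bar x_t^{(m)}=f_t(x_{t-1}^{(m)})+\zeta_t^{(m)}$, with independent $\zeta_t^{(m)}\sim N(0,1)$. Let $p_t^M$ and $F_t^M$ be the density and distribution function of $M_t^{-1}\sum_mN(\bar x_t^{(m)},\sigma^2)$.
\item Weight: $\pi_t^M\propto\sum_m\exp\{-(Y_t-\bar x_t^{(m)})^2/2\sigma^2\}\,\delta_{\bar x_t^{(m)}}$.
\item Assess: set $B_t=F_t^M(Y_t)$. Draw $K$ independent fictitious observations from $p_t^M$, and let $A_{K,t}$ count those below $Y_t$.
\item Select $M_{t+1}\ge1$.
\end{enumerate}}}
\end{table}

\subsection{Rules for adapting the number of particles}

\begin{definition}
A \emph{rule} selects $M_{t+1}$ as a function of time, of an independent random seed, and of the observations and filter variables up to time $t$. It has \emph{block length} $W$ if $M_{t+1}=M_t$ whenever $t$ is not a multiple of $W$. It is a \emph{rank rule} if it uses only time, the seed and $A_{K,1},\dots,A_{K,t}$, for a fixed finite $K$.
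\end{definition}

The algorithms of \citet{emd21} that test the uniformity or the correlation of the ranks are rank rules. We impose no upper limit on $M_t$.

Let $\mF_t$ be generated by the seed and by all states, observations and filter variables up to the end of step $t$. It determines $M_{t+1}$ but not the resampled particles $x_t^{(m)}$.

\begin{definition}
The signal is \emph{lost} if $\liminf_{t\to\infty}a^{-t}\min_m|X_t-\bar x_t^{(m)}|>0$. The \emph{cost exponent} is the r.v.
\[
\mE=\limsup_{T\to\infty}\frac{1}{\log T}\log\Big(\frac1T\sum_{t=1}^TM_t\Big).
\]
\end{definition}

If $\sup_t\E[M_t]<\infty$, then $\sum_tM_tt^{-1-\gamma}<\infty$ almost surely (a.s.) for every $\gamma>0$, and therefore $\mE=0$ a.s.

\section{Error bounds for an unstable signal}\label{sPos}

\subsection{Notation}

For a block length $W$, put
\begin{equation}\label{Lambda}
S=\sum_{j=0}^{W-1}a^j,\qquad Q=\sum_{j=0}^{W-1}a^{2j},\qquad
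\Lambda=\frac{(a^{2W}-1)Q}{S^2}=\frac{a-1}{a+1}\,(a^W+1)^2 .
\end{equation}
As $a$ runs over $(1,\infty)$, $\Lambda$ increases from $0$ to $\infty$. Let $a_W$ be the value at which $\Lambda=1$.

We measure the distance from the observation to the particles by $\ell_t\ge0$, where $\ell_0=0$ and
\begin{equation}\label{ell}
e^{-\ell_t^2/2\sigma^2}=\frac1{M_t}\sum_me^{-(Y_t-\bar x_t^{(m)})^2/2\sigma^2}=\sqrt{2\pi}\,\sigma\,p_t^M(Y_t).
\end{equation}
The function $e^{(x-Y_t)^2/2\sigma^2}$ has integral $e^{\ell_t^2/2\sigma^2}$ under $\pi_t^M$. The inequalities of Jensen and Markov then give
\begin{equation}\label{cloud}
\int(x-Y_t)^2\,\pi_t^M(dx)\le\ell_t^2,\qquad
\pi_t^M\{x:|x-Y_t|>\ell_t+h\}\le e^{-h^2/2\sigma^2}\quad(h\ge0).
\end{equation}
Finally, for $D,z\ge0$ let
\[
\psi(D,z)=\min_{0\le z'\le z}\sqrt{(D-z')^2+\sigma^2z'^2}.
\]
The minimizer is $z'=\min\{z,D/(1+\sigma^2)\}$. The function $\psi$ is homogeneous of degree one, it is nondecreasing and $1$-Lipschitz in $D$, and
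\begin{equation}\label{psi}
(D-z)_+\le\psi(D,z)\le(D-z)_++\sigma z.
\end{equation}

\subsection{A rule based on the statistic $B_t$}

If $Y_t$ is far from every particle and $j$ particles lie below it, then $B_t$ is very close to $j/M_t$. The cases $j=0$ and $j=M_t$ are the familiar extreme values of $B_t$, and the others occur when $Y_t$ falls into a hole of the sample. We therefore set
\[
\beta_t=\min_{0\le j\le M_t}\big|B_t-j/M_t\big|.
\]
Given a gain $k>0$ and a positive integer $\underline M$, let $\kappa=k^2\sigma^2$ and consider the rule of block length $W$ with
\begin{equation}\label{rule}
M_1=\underline M,\qquad M_{t+1}=\big\lceil\underline M\,\beta_t^{-\kappa}\big\rceil\quad\text{for }t=W,2W,\dots
\end{equation}
It needs one value of $B_t$ per block. The next lemma shows that $\beta_t$ carries essentially the information in $\ell_t$.

\begin{lemma}\label{lemB}
For any rule there are r.v.'s $\Theta_t\ge1$ with $\E[\Theta_t^{1/2}]\le2$ such that, for a constant $C$ depending only on $\sigma$,
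\[
e^{\ell_t^2/2\sigma^2}\le\beta_t^{-1}\le C\,M_t\,\Theta_t\,(1+\ell_t)\,e^{\ell_t^2/2\sigma^2}.
\]
\end{lemma}

\begin{proof}
The standard normal distribution function satisfies $|\Phi(v)-\mathbf 1_{v\ge0}|\le e^{-v^2/2}$. Taking for $j$ the number of particles not exceeding $Y_t$ gives the first inequality.

For $|h|\le1/(1+\ell_t)$, Jensen's inequality and \eqref{cloud} yield
\[
\frac{p_t^M(Y_t+h)}{p_t^M(Y_t)}=\int e^{-(2h(Y_t-x)+h^2)/2\sigma^2}\pi_t^M(dx)\ge e^{-(2|h|\ell_t+h^2)/2\sigma^2}\ge e^{-1/\sigma^2}.
\]
Let $d$ be the distance from $Y_t$ to the set of $M_t-1$ points at which $M_tF_t^M$ is an integer. There is no such point strictly within $h=\min\{d,1/(1+\ell_t)\}$ of $Y_t$, so $\beta_t\ge he^{-1/\sigma^2}p_t^M(Y_t)$. This is the second inequality, with $\Theta_t=\max\{1,1/(M_td)\}$. Given $\mF_{t-1}$ and the particles $\bar x_t^{(m)}$, the density of $Y_t$ is at most $1/2$. Hence $\Prob(\Theta_t>x)\le1/x$ for $x\ge1$, and $\E[\Theta_t^{1/2}]\le2$.
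\end{proof}

\subsection{Error bounds}

Let $\lambda_0=1$ and $\lambda_j=\psi(a\lambda_{j-1},k)$ for $j\ge1$.

\begin{assumption}[Gain]\label{asGain}
$\kappa<1/3$ and $k^2(1+\sigma+a\sigma)^2Q<(1-3\kappa)(1-\lambda_W^2)$.
\end{assumption}

\begin{lemma}\label{lemGain}
Some $k>0$ satisfies Assumption \ref{asGain} in each of the following cases:
\begin{itemize}
\item[(i)] $a<a_W$, and $\sigma$ is small enough in terms of $a$ and $W$;
\item[(ii)] $\sigma$ and $W$ are arbitrary, and $a$ is close enough to $1$ in terms of them.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $k=a^WS/(Q+S^2)$. By \eqref{psi}, $\lambda_W\to(a^W-kS)_+=a^WQ/(Q+S^2)$ as $\sigma\to0$. Thus $k^2Q+\lambda_W^2\to a^{2W}Q/(Q+S^2)$, which is below one exactly when $\Lambda<1$.

(ii) At $a=1$ we have $\lambda_W=1-Wk+O(k^2)$, so both inequalities hold for small $k$. They persist for $a$ near $1$ by continuity.
\end{proof}

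\begin{theorem}\label{thPos}
Let Assumption \ref{asGain} hold. There is $C<\infty$ such that, for all sufficiently large $\underline M$, the BF with rule \eqref{rule} satisfies
\[
\sup_{t\ge1}\E\int(x-X_t)^2\,\pi_t^M(dx)\le C
\qquad\text{and}\qquad
\sup_{t\ge1}\E[M_t]\le C\,\underline M^{1/(1-\kappa)}.
\]
In particular, the signal is a.s.\ not lost. If moreover $f_t(x)=ax$, then
\begin{equation}\label{unif}
\lim_{\underline M\to\infty}\ \sup_{t\ge1}\ \sup_{|\varphi|\le1}\E\big|(\varphi,\pi_t^M)-(\varphi,\pi_t)\big|=0.
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{apPos}.

\begin{remark}
The proof uses $\beta_t$ only through Lemma \ref{lemB}. Theorem \ref{thPos} therefore also holds with $\beta_t$ replaced by $\sqrt{2\pi}\sigma p_t^M(Y_t)$, which is the average unnormalized weight and is easier to compute accurately.
\end{remark}

\section{Analysis of the block length, $W$}\label{sW}

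\subsection{A converse theorem}

Informally, $M$ particles can correct an error of about $\sqrt{2\log M}$ per step. A disturbance with sum of squares $R^2$ has probability about $e^{-R^2/2}$, so a rule with bounded mean cost can answer it with at most about $e^{R^2/2}$ particles. Those particles correct $R$ per step, and they arrive only in the next block. At $a=a_W$ this response ceases to be sufficient.

\begin{theorem}\label{thW}
Let $a\ge a_W$ and $\sigma>0$. There is $\gamma>0$ such that, for every rule with block length $W$, the signal is a.s.\ lost on the event $\{\mE<\gamma\}$.
\end{theorem}

The proof is given in Appendix \ref{apW}. Together with Lemma \ref{lemGain}(i) and Theorem \ref{thPos}, it answers our first question.

\begin{corollary}\label{cor}
For model \eqref{model} with $a>1$, and for $W\ge1$, the following are equivalent.
\begin{itemize}
\item[(i)] $(a-1)(a^W+1)^2<a+1$.
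\item[(ii)] For some $\sigma>0$, some rule with block length $W$ and $\sup_t\E[M_t]<\infty$ has a positive probability of not losing the signal.
\item[(iii)] For every small enough $\sigma>0$, some rule of the form \eqref{rule} has mean cost and mean squared error bounded uniformly in time.
\end{itemize}
\end{corollary}

\subsection{Numerical values}

Condition (i) says that the blocks must satisfy
\[
W<\frac{1}{\log a}\,\log\Big(\sqrt{\tfrac{a+1}{a-1}}-1\Big).
\]
Table \ref{tW} lists the critical growth factors. For mixing signals, longer blocks help the filter forget inherited errors \citep[Theorem 1]{emd21}. For an unstable signal there is a hard upper limit on their length, and for $a\ge\sqrt2$ even $W=1$ is too long.

\begin{table}[ht]
\centering
\caption{The root $a_W$ of $(a-1)(a^W+1)^2=a+1$, to three decimals.}\label{tW}
\begin{tabular}{|c||c|c|c|c|c|c|c|}
\hline
$W$&1&2&5&10&20&50&200\\ \hline
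$a_W$&1.414&1.312&1.190&1.122&1.075&1.038&1.012\\ \hline
\end{tabular}
\end{table}

\section{Analysis of the number of fictitious observations, $K$}\label{sK}

The event $A_{K,t}=K$ reports that the observation was high, without saying by how much. A fatal disturbance produces a short run of such events, but so does a much more probable mild one. A rank rule must answer both alike, and it cannot afford the answer that the first requires.

\begin{theorem}\label{thK}
Let $a>1$ and $\gamma_a=(a-1)/(a+1)$.
\begin{itemize}
\item[(a)] For every $\sigma>0$ there is $\gamma>0$ such that, for every finite $K$ and every rank rule, the signal is a.s.\ lost on $\{\mE<\gamma\}$.
\item[(b)] Any given $\gamma\in(0,\gamma_a)$ has this property once $\sigma$ is small enough.
\item[(c)] Let $\gamma>\gamma_a$, let $\sigma$ be small enough and let $\underline M$ be large enough. Under the deterministic schedule $M_t=\lceil\underline M(t+t_0)^\gamma\rceil$, the probability that the signal is lost tends to zero as $t_0\to\infty$.
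\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{apK}. Part (c) serves to show that (b) is sharp: as $\sigma\to0$, reading the ranks does not lower the cost exponent at all.

\begin{remark}
Fix any $\sigma$ and $W$, and take $a>1$ as in Lemma \ref{lemGain}(ii). One value of $B_t$ per block then keeps the signal at bounded mean cost. The whole history of the ranks cannot, for any finite $K$, even with an update at every step.
\end{remark}

\section{Summary and conclusions}\label{sEnd}

For the scalar Gaussian-noise model \eqref{model}, we have proved the following.
\begin{itemize}
\item[(a)] Adapting the sample size can stabilize the BF on an unstable signal at bounded mean cost. This is possible for some observation variance exactly when $(a-1)(a^W+1)^2<a+1$.
\item[(b)] The statistic $B_t$ suffices throughout this range when the observations are accurate enough. Ranks among a fixed number of fictitious observations suffice for no $a>1$.
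\end{itemize}
We have not determined the exact range of $a$ for a fixed $\sigma>0$. Our results show that it contains an interval $(1,1+\eps)$ and is contained in $(1,a_W)$. Vector states and other noise laws remain open. The negative results concern bootstrap proposals whose sample size is selected before the observation arrives.

\appendix

\section{Proof of Theorem \ref{thPos}}\label{apPos}

The first lemma states that a large multiple of $e^{z^2/2}$ particles can correct an error of size $z$, up to a remainder with very thin tails.

\begin{lemma}\label{lemStep}
For every $\eps>0$ there are $M_\eps,C_\eps\ge1$, depending only on $\eps,a,b,\sigma$, with the following property. If $z_t\ge0$ is $\mF_{t-1}$-measurable and $M_t\ge M_\eps e^{z_t^2/2}$, then
\[
\ell_t\le\psi(a\ell_{t-1}+|N_t|,z_t)+\eta_t,
\]
where $\eta_t\ge0$ is $\mF_t$-measurable and $\Prob(\eta_t>h\mid\mF_{t-1})\le C_\eps e^{-h^2/2\eps^2}$ for all $h\ge0$.
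\end{lemma}

\begin{proof}
Condition on $\mF_{t-1}$, $U_t$ and $V_t$. Put $D=a\ell_{t-1}+|N_t|$, and let $z\le\min\{z_t,D\}$ be the minimizer in $\psi(D,z_t)$. The particles are independent copies of $f_t(x)+\zeta$, with $x\sim\pi_{t-1}^M$ and $\zeta\sim N(0,1)$. By \eqref{cloud},
\[
\Delta:=|f_t(x)-Y_t|\le D+b+aH,\qquad \Prob(H>h)\le e^{-h^2/2\sigma^2},
\]
where $H=(|x-Y_{t-1}|-\ell_{t-1})_+$. Let $c_0=b+2a\sigma+1$. For $h\ge0$, let $I(h)$ be the closed interval with centre $Y_t$ and radius $D-z+c_0+h$, and let $q(h)$ be the probability that a given particle falls in it. Let $h^*$ be the least $h\ge0$ for which $I(h)$ contains at least $M_te^{-z^2/2}/10$ particles. By \eqref{ell},
\[
\ell_t^2\le(D-z+c_0+h^*)^2+\sigma^2z^2+2\sigma^2\log10,
\]
so the claimed inequality holds with $\eta_t=h^*+c_0+3\sigma$. It remains to bound the tail of $h^*$.

Let $0\le h\le z$. If $H\le2\sigma$, and $\zeta$ moves the particle towards $Y_t$ by an amount in $[z'-1,z']$ with $z'=\min\{z-h,\Delta\}$, then the particle falls in $I(h)$. Hence
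\[
q(h)\ge(1-e^{-2})(2\pi e)^{-1/2}e^{-(z-h)^2/2}\ge\tfrac15e^{-z^2/2}e^{h^2/2}.
\]
A binomial r.v.\ with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Applying this to $I(h/2)$ gives
\[
\Prob(h^*>h)\le\exp(-e^{h^2/8}/40)\qquad\text{for }h\le2z.
\]
For $h>2z$ the radius of $I(h)$ is at least $D+b+h/2$. Therefore
\[
1-q(h)\le\Prob(aH+|\zeta|>h/2)\le3e^{-ch^2},\qquad c=\frac1{8(1+a\sigma)^2}.
\]
If $h^*>h$, at least half of the particles miss $I(h)$. For $h$ above a constant, this has probability at most $2^{M_t}(3e^{-ch^2})^{M_t/2}\le e^{-cM_th^2/4}$. With $M_\eps\ge4/(c\eps^2)$, both ranges give $\Prob(h^*>h)\le Ce^{-h^2/\eps^2}$, and the lemma follows.
\end{proof}

Say that a family of nonnegative r.v.'s has \emph{scale at most $v$} if $\E\exp(Z^2/2v'^2)$ is bounded over its members $Z$ for every $v'>v$. Scales are subadditive, because $x\mapsto e^{x^2/2}$ is convex.

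\begin{lemma}\label{lemScale}
Suppose that Lemma \ref{lemStep} applies at every time, and let $Z_t=|N_t|+\eta_t$. Consider sums $\sum_te_tZ_t$ with deterministic $e_t\ge0$, $\sum_te_t\le C_0$ and $\sum_te_t^2\le v^2$. They have scale at most $(1+\sigma+a\sigma+\eps)v$, with bounds that do not depend on the rule.
\end{lemma}

\begin{proof}
For $\zeta\sim N(0,1)$ and $\theta\ge0$ we have $\E e^{\theta|\zeta|}=2\Phi(\theta)e^{\theta^2/2}\le e^{\theta+\theta^2/2}$. Given $\mF_{t-1}$, the r.v.\ $\eta_t$ is stochastically smaller than $C+\eps|\zeta|$ for a large constant $C$. Successive conditioning gives
\[
\E\exp\Big(\theta\sum_te_t\eta_t\Big)\le\exp\{(C+\eps)C_0\theta+\eps^2v^2\theta^2/2\}.
\]
By Chernoff's bound, the sums $\sum_te_t\eta_t$ have scale at most $\eps v$. The same argument applies to each Gaussian term of \eqref{N}, and we add the scales.
\end{proof}

\paragraph{The error.}
Write $\lambda=\lambda_W$, which is below one by Assumption \ref{asGain}. Choose $\eps$ so small that
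\begin{equation}\label{slack}
k^2v^2<1-3\kappa,\qquad\text{where }v=(1+\sigma+a\sigma+\eps)\sqrt{Q/(1-\lambda^2)},
\end{equation}
and let $\underline M\ge M_\eps$. By \eqref{rule} and Lemma \ref{lemB}, Lemma \ref{lemStep} applies with $z_t=k\ell_{nW}$ for $nW<t\le(n+1)W$. Since $\psi$ is homogeneous, monotone and $1$-Lipschitz in $D$, induction on $j\le W$ gives
\begin{equation}\label{block}
\ell_{nW+j}\le\lambda_j\ell_{nW}+\sum_{i=1}^ja^{j-i}Z_{nW+i}.
\end{equation}
Iterating over the blocks bounds $\ell_{nW}$ by a sum $\sum_te_tZ_t$ with $\sum_te_t\le S/(1-\lambda)$ and $\sum_te_t^2\le Q/(1-\lambda^2)$. By Lemma \ref{lemScale}, the family $\{\ell_{nW}\}$ has scale at most $v$, uniformly in $\underline M$. Then \eqref{block} shows that $\E[\ell_t^2]$ is bounded in $t$ and $\underline M$. By \eqref{cloud},
\[
\int(x-X_t)^2\pi_t^M(dx)\le2\ell_t^2+2\sigma^2V_t^2,
\]
which proves the error bound. Fatou's lemma shows that the signal is a.s.\ not lost.

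\paragraph{The cost.}
Let $t$ be a positive multiple of $W$. We have $M_{t+1}\le2\underline M\beta_t^{-\kappa}$. Lemma \ref{lemB} and H\"older's inequality, with exponents $1/\kappa$, $1/(2\kappa)$ and $1/(1-3\kappa)$, give
\[
\E[M_{t+1}]\le C\underline M\,\big(\E M_t\big)^\kappa\big(\E\Theta_t^{1/2}\big)^{2\kappa}
\Big(\E\Big[\big\{(1+\ell_t)^\kappa e^{k^2\ell_t^2/2}\big\}^{1/(1-3\kappa)}\Big]\Big)^{1-3\kappa}.
\]
The last factor is bounded by \eqref{slack}. Thus $\E[M_{t+1}]\le C'\underline M(\E M_t)^\kappa$ with $C'\ge1$, and induction gives $\E[M_t]\le(C'\underline M)^{1/(1-\kappa)}$ for all $t$.

\paragraph{Uniform convergence.}
Let $f_t(x)=ax$. We combine tightness with filter stability, as in \citet{vanhandel}. Let $\Psi_{t|s}(\varpi)$ be the exact filter at time $t$ started from the measure $\varpi$ at time $s$. Fix $n$ and put $s=(t-n)_+$. If $s=0$, then $\Psi_{t|s}(\pi_s^M)=\pi_t$.

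If $s>0$, the Kalman recursion shows that $\Psi_{t|s}(\delta_x)$ is Gaussian. Its variance does not depend on $x$ and is at least $\sigma^2/(1+\sigma^2)$. Its mean is affine in $x$ with slope $\varrho_n=\prod_{j\le n}a\sigma^2/(\sigma^2+P_j)$, where the predictive variances $P_j$ converge to the positive solution of $P=1+a^2\sigma^2P/(\sigma^2+P)$. This equation gives $a^2\sigma^2/(\sigma^2+P)<1$, so $\varrho_n\to0$. In total variation,
\[
\|\Psi_{t|s}(\delta_x)-\Psi_{t|s}(\delta_{X_s})\|\le C\varrho_n|x-X_s|.
\]
The measure $\Psi_{t|s}(\varpi)$ is a mixture of the $\Psi_{t|s}(\delta_x)$, with mixing law proportional to $e^{-I_n(x-\hat x)^2/2}\varpi(dx)$. Here $I_n\in[a^2/(1+\sigma^2),a^2]$ is the Fisher information of $Y_{s+1:t}$ about $X_s$, and $\hat x-X_s\sim N(0,1/I_n)$. For $\varpi=\pi_s$ and $\varpi=\pi_s^M$, the second moment about $X_s$ has bounded expectation. By Jensen's inequality, the normalizer of the mixing law is then bounded away from zero in probability. So the first absolute moment of that law about $X_s$ is tight, uniformly in $t$, $n$ and $\underline M$. It follows that
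\begin{equation}\label{forget}
\lim_{n\to\infty}\ \sup_{t,\,\underline M\ge M_\eps}\E\|\Psi_{t|s}(\pi_s^M)-\pi_t\|=0.
\end{equation}

Now fix $n$ and condition on $\mF_s$ and $Y_{s+1:t}$. For $s\le j\le t$, let $\Delta_j$ be the supremum over $|\varphi|\le1$ of the conditional mean of $|(\varphi,\pi_j^M)-(\varphi,\Psi_{j|s}(\pi_s^M))|$. Then $\Delta_s=0$. At each step the filter draws at least $\underline M$ conditionally independent particles, so the usual one-step estimate gives
\[
\Delta_j\le2\tau_j^{-1}(\Delta_{j-1}+\underline M^{-1/2}),
\]
where $\tau_j\le1$ is the mean of $e^{-(Y_j-x)^2/2\sigma^2}$ under the exact predictor started from $\pi_s^M$. The product of the $\tau_j$ is proportional to the likelihood of $Y_{s+1:t}$ under $\pi_s^M$. By \eqref{cloud}, it is bounded below on any event where $\ell_s$ and $|N_{s+1}|,\dots,|N_t|$ are bounded. These r.v.'s are tight, so $\sup_t\E\Delta_t\to0$ as $\underline M\to\infty$. With \eqref{forget}, this proves \eqref{unif}. \qed

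\section{Proof of Theorem \ref{thW}}\label{apW}

We first develop a method that is shared with Theorem \ref{thK}. We force the observations along an unlikely path, and show that the filter must either spend too much or fall irrecoverably behind.

\subsection{Forced observations}

Fix $\gamma\in(0,1)$ and an integer $n\ge1$. Let $s$ be a large time such that $s+1$ is a multiple of $W$. Put $L=\sqrt{2\log s}$ and condition on $\mF_s$. All terms $o(1)$ below are deterministic and refer to $s\to\infty$. Define
\[
\nu_1=Y_{s+1}-aX_s,\qquad \nu_j=N_{s+j}\quad(2\le j\le n).
\]
A \emph{strategy} chooses each real number $u_j$, $j\le n$, from $\mF_s$ and the observations and filter variables generated before $Y_{s+j}$. It must satisfy $\sum_ju_j^2\le1-\eps_0$ for a constant $\eps_0>0$. Under the \emph{forced law} $\tilde\Prob$, the r.v.\ $\nu_j$ is drawn uniformly from $[u_jL,u_jL+1]$ and the filter runs as usual. Put $c_0=0$ and
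\[
c_j=\sum_{i<j}u_i^2+\frac{u_j^2}{1+\sigma^2},\qquad
R_j^2=\gamma+\sum_{i\le j}u_i^2,\qquad
r_j=\frac{\sqrt{2\log M_{s+j}}}{L},\qquad
G=\frac{6+2\sigma(1+a)}{a-1}.
\]
The rule \emph{overspends} if $r_{j+1}^2>\gamma+c_j$ for some $0\le j\le n$. If it does not, then $r_{j+1}\le R_j$ for all these $j$. The filter is \emph{stranded} if the resampled particles $x_{s+n}^{(m)}$ are all at most $Y_{s+n}-GL$, or all at least $Y_{s+n}+GL$.

\begin{lemma}\label{lemForce}
Suppose that, for all large $s$, there is a strategy under which the rule overspends or the filter is stranded with $\tilde\Prob$-probability at least $1/2$. Suppose also that $n$ and $\eps_0$ do not depend on $s$. Then the signal is a.s.\ lost on $\{\mE<\gamma\}$.
\end{lemma}

\begin{proof}
Let $q_j$ be the true density of $\nu_{1:j}$ given $\mF_s$. In the integral that defines it, restrict $X_{s+i}$ to within $1$ of $Y_{s+i}$ for $i<j$. Then $U_{s+i}=\nu_i+O(1)$ for $i<j$, and $U_{s+j}+\sigma V_{s+j}=\nu_j+O(1)$. On the support of $\tilde\Prob$ we obtain
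\[
q_j\ge e^{-c_jL^2/2-O(L)}=s^{-c_j-o(1)}.
\]
The filter does not act on the system. Hence the joint law of $\nu_{1:j}$ and the filter variables preceding $Y_{s+j+1}$ is the product of $q_j$ and the sampling kernels of the filter. Under $\tilde\Prob$ the kernels are the same, and $q_j$ is replaced by a product of indicators. Every function $\xi\ge0$ of these variables therefore satisfies
\begin{equation}\label{change}
\E[\xi\mid\mF_s]\ge\tilde\E[q_j\xi].
\end{equation}

Fix $\gamma'\in(0,\gamma)$, let $D_s$ be the event that the filter is stranded, and set
\[
\xi_s=\min\Big\{1,\ \mathbf 1_{D_s}+s^{-1-\gamma'}\sum_{j=1}^{n+1}M_{s+j}\Big\}.
\]
Either $D_s$ or overspending at one particular index $j$ has $\tilde\Prob$-probability at least $1/(2n+4)$. On $D_s$ we use $q_n\ge s^{-1+\eps_0-o(1)}$. On overspending at $j$ we have $M_{s+j+1}>s^{\gamma+c_j}$, and so
\[
q_j\min\{1,s^{-1-\gamma'}M_{s+j+1}\}\ge s^{-1+\min\{\eps_0,\gamma-\gamma'\}-o(1)}.
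\]
In both cases \eqref{change} gives $\E[\xi_s\mid\mF_s]\ge1/s$ for large $s$.

Let $s$ run over an arithmetic progression of admissible times with step larger than $n$. Then $\xi_s$ is measurable at the next time of the progression. An adapted sequence with values in $[0,1]$ has an infinite sum a.s.\ on the event that its conditional means do \citep{freedman}. Hence $\sum_s\xi_s=\infty$ a.s. On $\{\mE<\gamma'\}$, summation over dyadic ranges gives $\sum_tM_tt^{-1-\gamma'}<\infty$. On this event, therefore, $D_s$ occurs infinitely often a.s.

On the same event $M_t\le t^2$ eventually. By the Borel--Cantelli lemma, eventually $\max_m|\zeta_t^{(m)}|\le3\sqrt{\log t}$ and $|U_t|,|V_t|\le2\sqrt{\log t}$. With \eqref{N}, this gives
\[
Y_t-\max_m\bar x_t^{(m)}\ge a\Big(Y_{t-1}-\max_mx_{t-1}^{(m)}\Big)-(a-1)G\sqrt{\log t}
\]
for all large $t$. Resampling cannot increase the maximum. If the particles are stranded below the observation at a large time $t=s+n$, then for all $j\ge1$,
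\[
a^{-j}\Big(Y_{t+j}-\max_m\bar x_{t+j}^{(m)}\Big)\ge GL-(a-1)G\sum_{i\ge1}a^{-i}\sqrt{\log(t+i)}=G(\sqrt2-1-o(1))\sqrt{\log s}.
\]
Since $a^{-t}|Y_t-X_t|\to0$, the signal is lost. Stranding above is symmetric. Finally, let $\gamma'\uparrow\gamma$.
\end{proof}

\subsection{The filter under the forced law}

Nothing is known about the particles at time $s$, and they may lie on both sides of the state. Our strategies begin with a move that essentially clears one side. They take $u_1=\pm\sigma\sqrt\gamma$, with the sign pointing from $aX_s$ towards the nearest particle $\bar x_{s+1}^{(m)}$. They then fix $u_2,\dots,u_n$ at the end of step $s+1$. We describe the case $u_1<0$. In the other case all directions are reversed, and the rank $K$ is replaced by $0$. Put
\[
g_j=\frac{Y_{s+j}-\max_mx_{s+j}^{(m)}}{L},\qquad\chi=4\sigma\sqrt{1+\sigma^2}.
\]

\begin{lemma}\label{lemGame}
Fix $\eps_1>0$. With $\tilde\Prob$-probability $1-o(1)$, either the rule overspends or all of the following hold:
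\begin{itemize}
\item[(i)] $g_1\ge-\chi R_1$;
\item[(ii)] $g_j\ge ag_{j-1}+u_j-r_j-o(1)$ for $2\le j\le n$;
\item[(iii)] if $2\le j\le n$ and $ag_{j-1}+u_j\ge\eps_1$, then $A_{K,s+j}=K$ and $g_j\ge-\chi R_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t=s+j$. A union bound gives $\max_m|\zeta_t^{(m)}|\le r_jL+\sqrt L$, except with probability at most $2e^{-L/2}$. This proves (ii).

Let $d_jL$ be the distance from $Y_t$ to the nearest particle $\bar x_t^{(m)}$. The particles whose squared distance to $Y_t$ exceeds $d_j^2L^2+2\sigma^2\log(M_tM_{t+1}L)$ have total weight at most $1/(M_{t+1}L)$. With probability at least $1-1/L$, none of them is resampled. If the rule does not overspend, we then have
\begin{equation}\label{select}
(x_t^{(m)}-Y_t)^2/L^2\le d_j^2+2\sigma^2R_j^2+o(1)\qquad\text{for all }m.
\end{equation}

For (i), measure distances in units of $L$. Put $u=\sigma\sqrt\gamma$ and $h=\sqrt2\sigma R_1\ge u$, and let $d$ be the distance from $aX_s$ to the nearest particle. That particle is on the left, and $Y_{s+1}$ lies at distance $u'=u-o(1)$ to the left of $aX_s$. Suppose that $d>u+h^2/u$. Then $d_1=d-u'$, and every particle to the right of $Y_{s+1}$ is at distance at least $d+u'$ from it. The squares differ by $4du'\ge2h^2$, so \eqref{select} excludes these particles and $g_1\ge0$. If instead $d\le u+h^2/u$, then $d_1\le|d-u'|\le h^2/u+o(1)$. Since $R_1^2=\gamma(1+\sigma^2)$, \eqref{select} gives
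\[
-g_1\le h^2/u+h+o(1)\le(2+\sqrt2)\,\sigma\sqrt{1+\sigma^2}\,R_1+o(1)\le\chi R_1 .
\]

For (iii), the hypothesis places every centre $f_t(x_{t-1}^{(m)})$ at or below $Y_t-\eps_1L+b$. Under $\tilde\Prob$, the $\zeta_t^{(m)}$ are independent of these centres and of $Y_t$. Each fictitious observation is distributed as a uniformly chosen centre plus $N(0,1+\sigma^2)$ noise, so $A_{K,t}=K$ with probability $1-o(1)$. If no particle lands above $Y_t$, then $g_j\ge0$. Otherwise, condition on the set of particles that do, and consider the one with the lowest index. Its overshoot exceeds $\sqrt L$ with probability at most $e^{-L/2}$, because $1-\Phi(c+x)\le e^{-x^2/2}(1-\Phi(c))$ for $c,x\ge0$. Thus $d_j=o(1)$, and \eqref{select} gives $g_j\ge-\sqrt2\sigma R_j-o(1)\ge-\chi R_j$.
\end{proof}

\subsection{A strategy for $a\ge a_W$}

Let $\alpha=a^W$ and $\bar R_l=\alpha^lR_1$. In the $l$th block after time $s+1$, for $l=1,\dots,n_1$, play
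\[
u_{1+(l-1)W+i}=\sqrt{(\alpha^2-1)/Q}\;a^{W-i}\,\bar R_{l-1},\qquad i=1,\dots,W.
\]
At the index $j=1+lW$, which ends this block, we have $R_j=\bar R_l$ and
\[
\gamma+c_j=\mu^2\bar R_l^2,\qquad\text{where }\mu^2=1-\frac{\sigma^2(1-\alpha^{-2})}{(1+\sigma^2)Q}<1.
\]

Suppose that the rule does not overspend and that the conclusions of Lemma \ref{lemGame} hold. The number of particles is constant on each block. Hence $r_j\le\bar R_0$ throughout the first block, and $r_j\le\mu\bar R_{l-1}$ throughout block $l\ge2$. Put $\rho_l=g_{1+lW}/\bar R_l$. Applying Lemma \ref{lemGame}(ii) $W$ times and using \eqref{Lambda}, we get
\[
\rho_l\ge\rho_{l-1}+\frac{\sqrt{(\alpha^2-1)Q}-\mu S}{\alpha}-o(1)=\rho_{l-1}+\frac S\alpha\big(\sqrt\Lambda-\mu\big)-o(1),
\]
with $\mu$ replaced by $1$ when $l=1$. Now $\rho_0\ge-\chi$ and $\sqrt\Lambda\ge1>\mu$. We can therefore choose $n_1$, independently of $\gamma$, so that $\rho_{n_1}\ge2/(a-1)$ for large $s$. Next choose $\gamma>0$ so small that $\bar R:=\bar R_{n_1}=\alpha^{n_1}\sqrt{\gamma(1+\sigma^2)}<1$. This makes the strategy admissible.

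After these $n_1$ blocks, play $u_j=0$. Then $r_j\le\bar R$, and so
\[
g_j-\frac{\bar R}{a-1}\ge a\Big(g_{j-1}-\frac{\bar R}{a-1}\Big)-o(1).
\]
The quantity in parentheses starts from at least $\bar R/(a-1)$. After a fixed number of further steps, $g_n>G$ and the filter is stranded. Lemma \ref{lemForce} completes the proof. \qed

\section{Proof of Theorem \ref{thK}}\label{apK}

\paragraph{Parts (a) and (b).}
We use Lemmas \ref{lemForce} and \ref{lemGame} with $W=1$. Fix $\bar r>0$ with $\bar r^2<\gamma_a$, and choose $\omega$ with $(a+1)\bar r<\omega<\sqrt{a^2-1}$. Define $\Gamma_0=0$ and $\Gamma_j=a\Gamma_{j-1}+\omega a^{-j}-\bar r$. Then
\[
a^{-j}\Gamma_j=\omega\,\frac{1-a^{-2j}}{a^2-1}-\bar r\,\frac{1-a^{-j}}{a-1}\ge\frac{1-a^{-j}}{a-1}\Big(\frac{\omega}{a+1}-\bar r\Big).
\]
So $\Gamma_j$ is positive for $j\ge1$ and tends to infinity. Choose $n$ with $\Gamma_{n-1}>G$. A single $n$ serves for all $\sigma\le1$. After the first move, consider two continuations for $2\le j\le n$.
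\begin{itemize}
\item The \emph{mild} one is $u_j=2a\chi R_{j-1}$. Along it, $R_j$ equals $R_j^\circ:=R_1(1+4a^2\chi^2)^{(j-1)/2}$.
\item The \emph{severe} one is $u_2=\omega a^{-1}+a\chi R_1$ and $u_j=\omega a^{-(j-1)}$ for $j\ge3$.
\end{itemize}
We require
\begin{equation}\label{adm}
R_n^\circ\le\bar r\qquad\text{and}\qquad\sigma^2\gamma+\Big(a\chi R_1+\frac{\omega}{\sqrt{a^2-1}}\Big)^2<1,
\end{equation}
which makes both continuations admissible. For fixed $\sigma$, \eqref{adm} holds when $\gamma$ is small. For fixed $\gamma<\gamma_a$, take $\bar r^2>\gamma$; then \eqref{adm} holds when $\sigma$ is small. Neither choice involves $K$ or the rule. It suffices to verify the hypothesis of Lemma \ref{lemForce} under \eqref{adm}.

For $1\le j\le n$, let $r_{j+1}^*$ be the value of $r_{j+1}$ that the rule would select if all the ranks at times $s+2,\dots,s+j$ were equal to $K$. Since it is a rank rule, these values are known at the end of step $s+1$. We choose the continuation according to them, and we work on the event of Lemma \ref{lemGame}.

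If $r_{j+1}^*>R_j^\circ$ for some $j$, play the mild continuation. Suppose that the rule does not overspend. Whenever $g_{j-1}\ge-\chi R_{j-1}$, we have $ag_{j-1}+u_j\ge a\chi\sqrt\gamma$. Parts (i) and (iii) of Lemma \ref{lemGame} then show inductively that all the ranks at times $s+2,\dots,s+n$ equal $K$. Hence $r_{j+1}^*=r_{j+1}\le R_j^\circ$ for every $j$, a contradiction. So the rule overspends.

Otherwise $r_{j+1}^*\le\bar r$ for all $j$, and we play the severe continuation. Suppose that the rule does not overspend. We claim that $A_{K,s+j}=K$ and $g_j\ge\Gamma_{j-1}-o(1)$ for $2\le j\le n$. Part (i) for $j=2$, and the induction hypothesis for $j\ge3$, give
\[
ag_{j-1}+u_j\ge\Gamma_{j-1}+\bar r-o(1)\ge\bar r/2.
\]
Part (iii) yields $A_{K,s+j}=K$. The ranks at times $s+2,\dots,s+j-1$ equal $K$, so $r_j=r_j^*\le\bar r$, and part (ii) yields the bound on $g_j$. This proves the claim. For large $s$ we obtain $g_n>G$, and the filter is stranded.

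\paragraph{Part (c).}
Let $\underline M\ge M_\eps$, and apply Lemma \ref{lemStep} with $z_t=\sqrt{2\gamma\log(t+t_0)}$. Put $\eta_0=0$,
\[
J_t=\sum_{j\ge1}a^{-j}Z_{t+j}\qquad\text{and}\qquad\rho=\frac{1-\sigma}{a-1},
\]
where $\sigma$ is so small that $\rho>\sigma$. Since $aJ_{t-1}=Z_t+J_t$, \eqref{psi} gives
\[
\ell_t+J_t\le\max\{a(\ell_{t-1}+J_{t-1})-z_t,\ \eta_t+J_t\}+\sigma z_t.
\]
Suppose that $\eta_t+J_t\le(\rho-\sigma)z_t$ for all $t\ge0$. As $z_t$ increases and $a\rho-1+\sigma=\rho$, induction gives $\ell_t+J_t\le\rho z_t$ for all $t$. Some particle lies within $\ell_t$ of $Y_t$, so the signal is a.s.\ not lost on this event.

By Lemma \ref{lemScale}, the family $\{\eta_t+J_t\}$ has scale smaller than
\[
v=2\eps+\frac{1+\sigma+a\sigma+\eps}{\sqrt{a^2-1}},
\]
uniformly in $t_0$. By Markov's inequality, our supposition fails with probability at most
\[
C\sum_{t\ge0}(t+t_0)^{-\gamma(\rho-\sigma)^2/v^2}.
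\]
As $\sigma,\eps\to0$, the quantity $\gamma(\rho-\sigma)^2/v^2$ tends to $\gamma/\gamma_a>1$. For small $\sigma$ and $\eps$, the sum therefore tends to zero as $t_0\to\infty$. \qed

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman} Freedman D (1973) Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. Ann Probab 1:910--925.
\end{thebibliography}

\end{document}
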